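# Using discrepancy models in ABC: sharp limits and a self-discrepancy correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation (ABC) replaces likelihood evaluations by comparisons of simulated and observed data. For dynamic systems the comparison is often a root mean squared error (RMSE) between trajectories, and a model of this discrepancy is fitted to save simulations. However, it is not known how much such a model can learn. In this article, we determine the best accuracy of all adaptive methods that see a simulator only through its RMSE to the observed data. For regular Gaussian simulators with $n$ observations and a budget of $n^a$ simulations, the minimax error for the parameter is $\rho^a+n^{-1/2}$, up to powers of $a$. Here $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\kappa$ bounds the condition number of the true covariance. Hence no such method is consistent over this class with a polynomial budget. The exact posterior becomes recoverable at a sharp threshold of $\exp\{\log^2 n/(2\log(1/\rho))\}$ simulations. We then show that one further quantity, the RMSE between two simulated data sets, removes the obstruction. With it, the minimax total variation error for the exact posterior is $\rho^a$, up to powers of $a$ and an additive $O(1/n)$. A variant attains the root-$n$ rate at polynomial cost for non-Gaussian simulators.

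## 1 Introduction

Many statistical models can be simulated although their likelihood cannot be evaluated. Approximate Bayesian computation (ABC) performs inference in such models by favouring parameters whose simulated data lie near the observations. Nearness is measured by a scalar discrepancy, and the main cost is the number of simulations.

The first ABC algorithms were rejection samplers (Pritchard et al., 1999). Marjoram et al. (2003) placed the comparison inside a Markov chain, and Del Moral et al. (2012) gave an adaptive sequential Monte Carlo (SMC) version. Picchini (2014) rejected some proposals before simulating them. Gutmann and Corander (2016) and Järvenpää et al. (2018) modelled the discrepancy by a Gaussian process (GP) and computed a posterior from the fitted model.

Cao, Wang and Zhou (2024) combined the last two ideas. Their ejMCMC sampler screens proposals with a GP discrepancy model, and uses simulations to correct the model's errors. They proved posterior concentration under the assumptions of Frazier et al. (2018), which require summary statistics with a deterministic limit. All their differential equation examples, however, use the root mean squared error (RMSE) between whole trajectories, and a noisy trajectory has no such limit. This leaves a basic question open. What can be learned from this discrepancy with a given number of simulations, by any combination of modelling, screening and correction?

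Earlier results concern particular algorithms. Barber et al. (2015) found the convergence rate of rejection ABC, and Nguyen (2026) gave sufficient budgets for minimax contraction of summary-based ABC. Alahmadi et al. (2020) and Schälte and Hasenauer (2020) showed that ABC for differential equations can mislead when measurement noise is mishandled. Prangle et al. (2018) reduced the cost of full-data ABC by controlling the random numbers inside the simulator. None of these results says whether a better discrepancy model would suffice.

In this article, we answer the question with matching upper and lower bounds for well-specified regular Gaussian simulators. There are three main results.

1. With $n$ observations and $n^a$ simulations, the best possible error for the parameter is $\rho^a+n^{-1/2}$, up to powers of $a$, for an explicit $\rho<1$. Every method based on the RMSE to the observed data therefore fails to be consistent at polynomial cost.
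2. The same discrepancy does determine the exact posterior at quasi-polynomial cost, and we find the sharp constant in the exponent.
3. If the discrepancy between two *simulated* data sets is also modelled, polynomial cost suffices for any fixed accuracy in total variation. We find the optimal exponent in this setting too.

The lower bounds hold automatically in every larger class of simulators.

Several of our tools are known. Polynomial approximation paired with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Kong and Valiant (2018) used it to estimate a noise variance under an unknown covariance. Han et al. (2015) approximated log-determinants by Chebyshev series, and extrapolation from logarithmically many cumulants is the idea behind Barvinok (2016). Comparisons between simulations also appear in kernel scoring rules (Gneiting and Raftery, 2007; Pacchiardi et al., 2024). The main new step is a coupling of two correctly specified models with different true parameters. Under this coupling, the leading cumulants of the discrepancy agree exactly, at every parameter value, despite the randomness of the data.

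Section 2 defines the methods and simulators under study. Section 3 presents our algorithm and the main results. Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Approximate Bayesian computation based on a discrepancy

### 2.1 Basics

Let $\theta\in\Theta=[0,1]^p$ have prior density $\pi$. The vector $y\in\mathbb R^n$ collects all observed coordinates at all time points, and the simulator returns $x\sim p(\cdot\mid\theta)$. The RMSE is $\Delta(x,y)=\|x-y\|/\sqrt n$. With a kernel $K_\varepsilon$, the ABC posterior is proportional to $\pi(\theta)E_\theta K_\varepsilon(\Delta(x,y))$. We write $\Pi_y$ for the exact posterior, and work with
$$S=\|x-y\|^2=n\Delta(x,y)^2 .$$

### 2.2 Discrepancy-based methods

A *discrepancy-based method with budget $N$* runs for at most $N$ rounds. In each round it chooses $\theta$ and is told the value of $S$ for a fresh simulation at $\theta$. Its choices may depend on $y$, on all earlier rounds and on auxiliary randomness. It finally returns a point $\hat\theta$, whose conditional law given $y$ is denoted by $Q_y$. Computation is unrestricted.

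When run with the RMSE, this class contains rejection ABC, ABC-MCMC and ABC-SMC with any kernel and any threshold schedule. It also contains GP-ABC with any transformation and acquisition rule, and ejMCMC with a fixed or continually updated discrepancy model. It excludes methods that use the simulated vector in other ways, such as synthetic likelihood.

### 2.3 Regular Gaussian simulators

Fix $\kappa>1$ and $\Lambda\ge\kappa+1$, and suppose $\Lambda^{-1}\le\pi\le\Lambda$. A *model* consists of a simulator $x\sim\mathcal N(m_\theta,\Sigma_\theta)$ and a true parameter $\theta_0$, with $y\sim\mathcal N(m_{\theta_0},\Sigma_{\theta_0})$.

**Assumption 1.** The eigenvalues of every $\Sigma_\theta$ lie in $[\Lambda^{-1},\Lambda]$. Those of $\Sigma_{\theta_0}$ lie in $[1,\kappa]$.

**Assumption 2.** The partial derivatives in $\theta$ of orders one to three are continuous and satisfy $\|\partial m_\theta\|\le\Lambda\sqrt n$ and $\|\partial\Sigma_\theta\|_{\rm op}\le\Lambda$.

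**Assumption 3.** For all $\theta,\theta'$, we have $\|m_\theta-m_{\theta'}\|^2+\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2\ge n|\theta-\theta'|^2/\Lambda$.

*Remark.* These assumptions describe a smooth identifiable model, whose exact posterior concentrates at rate $n^{-1/2}$. No independence or stationarity is required.

Let $\mathcal G_n$ be the class of these models. A method knows $p,\kappa,\Lambda$ and $\pi$, but not the functions $m_\theta$ and $\Sigma_\theta$. We put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad G=\log(1/\rho).$$
Positive constants $c,C,n_0$ may change from line to line. They depend only on $p,\kappa,\Lambda$, and on a probability level $\gamma$ where one is specified.

## 3 A cumulant method based on discrepancy models

### 3.1 A cumulant discrepancy model

Write $r_\theta=y-m_\theta$. For a smooth function $f$, define
$$\mathcal L_\theta(f)=\operatorname{tr}f(\Sigma_\theta)+r_\theta^\top f'(\Sigma_\theta)r_\theta .$$
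This functional links the discrepancy to the likelihood. Given $y$, the $j$-th cumulant of $S$ and the log-likelihood are
$$s_j(\theta)=2^{j-1}(j-1)!\,\mathcal L_\theta(\lambda^j),\qquad \ell(\theta)=-\tfrac12\mathcal L_\theta(\log)+\text{const}.\tag{1}$$
A polynomial approximation of the logarithm therefore turns cumulants into a log-likelihood.

For an interval $[\lambda_-,\lambda_+]$, let $\varrho=(\sqrt{\lambda_+}-\sqrt{\lambda_-})/(\sqrt{\lambda_+}+\sqrt{\lambda_-})$. In terms of the Chebyshev polynomials $T_j$,
$$\log\lambda=\text{const}+\sum_{j\ge1}\frac{2(-1)^{j+1}\varrho^j}{j}\,T_j\!\left(\frac{2\lambda-\lambda_--\lambda_+}{\lambda_+-\lambda_-}\right).\tag{2}$$
Let $f_k(\lambda)=\sum_{j=0}^k\beta_j\lambda^j$ be this series truncated at degree $k$. Given estimated cumulants $\hat s_j$, we set
$$\hat\ell(\theta)=-\sum_{j=1}^k\frac{\beta_j\,\hat s_j(\theta)}{2^j(j-1)!}.\tag{3}$$

**Algorithm 1** (Cumulant discrepancy model)

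*Input:* an order $k$ and a number of replicates $M$.

1. Split $\Theta$ into cubes of side $n^{-2}$. At each centre, draw $M$ values of $S$ and compute the first $k$ cumulants $\hat s_j$ of their empirical distribution.
2. Let $\tilde\theta$ maximize (3) over the centres, using the interval $[\Lambda^{-1},\Lambda]$.
3. Let $V$ be the union of the cubes whose centres are within $k^{-3}$ of $\tilde\theta$. Recompute (3) at these centres using the interval $[1,\kappa]$, and extend it as a constant on each cube.
4. For estimation, return a maximizer of $\hat\ell$ on $V$. For sampling, return a draw from the density proportional to $\pi e^{\hat\ell}\mathbf 1_V$.

The algorithm uses no threshold and needs no accepted simulation.

### 3.2 Properties of discrepancy-based methods

**Proposition 1.** *There is an integer $C_0$, depending only on $p,\kappa,\Lambda$, for which the following holds with $M=n^{k+C_0}$. For each $\gamma\in(0,1)$ there are $C,k_0,n_0$ such that, if $n\ge n_0$ and $k_0\le k\le2\log n/G$, then for every model in $\mathcal G_n$ the two outputs of Algorithm 1 satisfy*
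$$|\hat\theta-\theta_0|\le C(k^8\rho^k+n^{-1/2}),\qquad \|Q_y-\Pi_y\|_{\rm TV}\le C(\sqrt n\,k^8\rho^k+n^{-1})$$
*with probability at least $1-\gamma$.*

Each further cumulant thus costs a factor $n$ and gains a factor of about $\rho$. The next proposition shows that no other use of the discrepancy does better.

**Proposition 2.** *Let $n\ge n_0$ and $1\le a\le2\log n/G$. There are two mixtures of models in $\mathcal G_n$ with the following properties.*

*(i) Within each mixture, the models have independent coordinates, share the same $\theta_0$, and differ only by a translation of the mean.*

*(ii) The two values of $\theta_0$ are at distance $\delta\ge ca^{-C}\rho^a$.*

*(iii) For every discrepancy-based method with budget $n^a$, the two laws of $\hat\theta$ are within $1/10$ in total variation.*

The reason is that $n^a$ simulations reveal only about $a$ cumulants. By (1), each cumulant mixes the simulator's own variability, $\operatorname{tr}\Sigma_\theta^j$, with its fit to the data. A change in $\theta_0$ can be hidden by a change in the spectrum. The random translation only ensures that looking at $y$ itself does not help.

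Let $r_n(a)$ be the infimum of all $\delta$ for which some discrepancy-based method with budget $n^a$ has $P(|\hat\theta-\theta_0|>\delta)\le1/4$ for every model in $\mathcal G_n$.

**Theorem 1.** *For all $n\ge n_0$ and all $a\ge1$,*
$$c\,(a^{-C}\rho^a+n^{-1/2})\le r_n(a)\le C\,(a^{C}\rho^a+n^{-1/2}).$$
*In particular, $\liminf_n r_n(a)>0$ for every fixed $a$.*

The exponent $a$ may depend on $n$, so Theorem 1 covers the whole range from polynomial budgets to the parametric rate. The parametric rate and the exact posterior become available at the same threshold.

**Theorem 2.** *Let the budget be $\exp(\alpha\log^2n)$, with $\alpha>0$ fixed.*

*(i) If $\alpha>1/(2G)$, then Algorithm 1, with a suitable $k$, has $\sup_{\mathcal G_n}E\|Q_y-\Pi_y\|_{\rm TV}\to0$.*

*(ii) If $\alpha<1/(2G)$, then every discrepancy-based method has $\sup_{\mathcal G_n}E\|Q_y-\Pi_y\|_{\rm TV}\ge2/5$ for large $n$.*

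### 3.3 A self-discrepancy correction

We now let a method spend two simulations $x,x'$ at the same $\theta$ to observe the *self-discrepancy* $D=\|x-x'\|^2/2$. Each round returns either $S$ or $D$, from fresh simulations. The cumulants of $D$ are
$$d_j(\theta)=2^{j-1}(j-1)!\operatorname{tr}\Sigma_\theta^j .$$

The *corrected algorithm* also draws $M$ values of $D$ at each centre. In step 3 it replaces
$$\hat s_j\quad\text{by}\quad\hat s_j-j\,\hat d_j .\tag{4}$$
This subtracts $\operatorname{tr}\{\Sigma_\theta f_k'(\Sigma_\theta)\}$ from $\mathcal L_\theta(f_k)$. For the exact logarithm, the subtracted term is constant. For its polynomial approximation, the subtraction makes the score at $\theta_0$ exactly unbiased.

Let $t_n(a)$ be the infimum of all $\delta$ for which some method using $S$ and $D$, with budget $n^a$, has $P(\|Q_y-\Pi_y\|_{\rm TV}>\delta)\le1/4$ for every model in $\mathcal G_n$.

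**Theorem 3.** *In the setting of Proposition 1, the corrected algorithm satisfies*
$$|\hat\theta-\theta_0|\le Cn^{-1/2},\qquad\|Q_y-\Pi_y\|_{\rm TV}\le C(k^8\rho^k+n^{-1})$$
*with probability at least $1-\gamma$. Moreover, for all $n\ge n_0$ and all $a\ge1$,*
$$c\,a^{-C}\rho^a-C/n\le t_n(a)\le C\,a^C\rho^a+C/n .$$

The correction therefore gains a factor $\sqrt n$. Without it, $\rho^a$ is an error in the parameter. With it, $\rho^a$ is an error relative to the width of the posterior. For a small fixed $\delta$ and large $n$, the budget needed for accuracy $\delta$ is $n^{(1+o(1))\log(1/\delta)/G}$, where $o(1)$ refers to $\delta\to0$.

### 3.4 Non-Gaussian simulators

The contrast between the two kinds of method persists for intractable models. Let $\mathcal H_n$ consist of all simulators whose mean and covariance satisfy Assumptions 1–3, with $y\sim p(\cdot\mid\theta_0)$, and for which
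$$\operatorname{Var}_\theta\{(x-m_\theta)^\top A(x-m_\theta)\}\le2\Lambda^2\|A\|_F^2\tag{5}$$
for every symmetric $A$ and every $\theta$. Condition (5) holds, for a suitable $\Lambda$, for time series with uniformly summable cumulants of orders two and four. Since $\mathcal G_n\subset\mathcal H_n$, the lower bounds above apply to $\mathcal H_n$.

**Proposition 3.** *Suppose a method may observe all discrepancies among $y$ and four data sets simulated at the same $\theta$. Then $4n^{4p+5}$ simulations give an estimator with $|\hat\theta-\theta_0|=O_P(n^{-1/2})$, uniformly over $\mathcal H_n$.*

## 4 Examples

### 4.1 A toy example

We illustrate the obstruction for two cumulants, on the parameter range $[7,20]$. Both simulators below have independent centred normal coordinates.

- In the first, every variance equals $\theta$, and $\theta_0=11$.
- In the second, half of the variances equal $\theta-6$, the others equal $\theta+2$, and $\theta_0=15$.

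By (1), in both cases and for every $\theta$,
$$\frac{E_\theta(S\mid y)}{n}=\theta+11+O_P(n^{-1/2}),\qquad\frac{\operatorname{Var}_\theta(S\mid y)}{2n}=\theta^2+22\theta+O_P(n^{-1/2}).$$
A GP with unrestricted mean and variance functions thus has the same limit in both problems, although the true parameters differ. The self-discrepancy separates them at once, since $E_\theta D/n$ equals $\theta$ in the first and $\theta-2$ in the second. Proposition 2 extends this example to many cumulants and also matches the random terms.

### 4.2 An ordinary differential equation model

In the ordinary differential equation example of Cao et al. (2024), the noise standard deviations are 1 and 3. This corresponds to $\kappa=9$ and $\rho=1/2$. In that class, multiplying the budget by $n$ roughly halves the minimax error, and the threshold in Theorem 2 is $\alpha\approx0.72$.

In their particular example the noise does not depend on $\theta$. The mean of $S$ is then the least squares criterion plus a constant, and a model for the mean is enough for consistency. Our obstruction needs the noise to vary with $\theta$, as it does in stochastic kinetic networks or when an error variance is unknown. Theorem 1 is a statement about the class, and does not say that each such model is hard.

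## 5 Conclusion

We have determined what can be learned from the RMSE to the observed data at any simulation budget. At polynomial cost, no discrepancy model and no early rejection scheme is consistent over regular Gaussian simulators. The exact posterior is reached at a sharp quasi-polynomial threshold. Modelling the discrepancy between simulations as well lowers the cost to a polynomial, whose exponent we have identified to first order.

Several questions remain. Algorithm 1 was designed to attain the optimal exponent, and its grid is wasteful. A practical version would fit GPs to the few cumulant functions in (4) and use the result as an early rejection screen. Our upper bounds for the exact posterior are proved only for Gaussian simulators. It would also be useful to know the corresponding limits for other pathwise discrepancies, such as the mean absolute error.

## Appendix A: Proofs

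Throughout, $z=y-m_{\theta_0}$ and $h=\theta-\theta_0$. We write $\mathcal P_k$ for the polynomials of degree at most $k$.

### A.1 Three lemmas for the upper bounds

**Lemma 1.** *Fix $\gamma>0$ and let $n\ge n_0$. With probability at least $1-\gamma$, we have $\|z\|^2\le2\kappa n$ and, for all $\theta$,*
$$|\nabla\ell(\theta)|\le Cn,\qquad -C(1+n|h|^2)\le\ell(\theta)-\ell(\theta_0)\le C-cn|h|^2 .\tag{6}$$
*On this event the density of $\Pi_y$ is at most $Cn^{p/2}e^{-cn|h|^2}$.*

*Proof.* We use three facts.

(a) The event $\|z\|^2\le2\kappa n$ has probability $1-O(1/n)$. On it, the derivatives of $\ell$ of orders one to three are $O(n)$. The same bound holds for the derivatives of $E\ell$.

(b) The difference $E\ell(\theta_0)-E\ell(\theta)$ is a Gaussian Kullback–Leibler divergence. By Assumption 1 it is comparable to $\|m_\theta-m_{\theta_0}\|^2+\|\Sigma_\theta-\Sigma_{\theta_0}\|_F^2$. It therefore lies between $c_1n|h|^2$ and $Cn|h|^2$, for some $c_1>0$.

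(c) At each fixed $\theta$, the function $\ell$ and its first two derivatives have variance $O(n)$. Indeed, each is a quadratic polynomial in $z$, with a matrix of bounded operator norm and a linear coefficient of length $O(\sqrt n)$.

Put $\zeta=\ell-E\ell$. By Taylor's formula and Chebyshev's inequality, with probability at least $1-\gamma/2$,
$$|\zeta(\theta)-\zeta(\theta_0)|\le C\sqrt n\,|h|+Cn|h|^3\quad\text{for all }\theta .$$
For $|h|$ below a small constant $h_0$, the last term is at most $c_1n|h|^2/2$. A fixed finite net, with (a) and (c), gives $\sup|\zeta|\le c_1nh_0^2/4$ with probability tending to one. This handles $|h|>h_0$, and (6) follows from (b).

The lower bound in (6) gives $\int\pi e^{\ell-\ell(\theta_0)}\ge cn^{-p/2}$, which proves the density bound. ∎

**Lemma 2.** *Take either interval used in Algorithm 1. Let $g=f_k-\log$ and $\eta=k^8\varrho^k$, with $k\ge k_0$, and define*
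$$B(\theta)=\mathcal L_\theta(g),\qquad\tilde B(\theta)=\mathcal L_\theta(g)-\operatorname{tr}\{\Sigma_\theta g'(\Sigma_\theta)\}.$$
*There is $c_2>0$ such that the following holds when $\|z\|^2\le2\kappa n$. At every $\theta$ for which the spectrum of $\Sigma_\theta$ is within $c_2/k^2$ of the interval, the first two derivatives of $B$ and $\tilde B$ are $O(n\eta)$. Also, $E\nabla\tilde B(\theta_0)=0$ and $E|\nabla\tilde B(\theta_0)|^2\le Cn\eta^2$.*

*Proof.* Inside the Bernstein ellipse with parameter $1+1/k$, we have $|T_j|\le(1+1/k)^j$. By (2), $g$ is holomorphic and $O(\varrho^k)$ within distance $4c_2/k^2$ of the interval, for a small $c_2$.

For $\varphi\in\{g,g',\lambda g'\}$, write
$$\varphi(\Sigma_\theta)=\frac1{2\pi i}\oint\varphi(w)(w-\Sigma_\theta)^{-1}dw$$
along the contour at distance $2c_2/k^2$ from the interval. There $\varphi=O(k^2\varrho^k)$, and the resolvent has norm $O(k^2)$. Hence $\varphi(\Sigma_\theta)$ and its first two derivatives have operator norm $O(\eta)$. Since $\|r_\theta\|^2\le Cn$, the first claim follows.

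At $\theta_0$, a partial derivative of $\tilde B$ equals
$$-\operatorname{tr}\{\Sigma g''(\Sigma)\,\partial\Sigma\}+z^\top\partial\{g'(\Sigma)\}z-2\,\partial m^\top g'(\Sigma)z .$$
In an eigenbasis of $\Sigma$, the diagonal entries of $\partial\{g'(\Sigma)\}$ are $g''(\lambda_i)(\partial\Sigma)_{ii}$. The mean of the second term therefore cancels the first term, and the third has mean zero. The operator norm bounds give variance $O(n\eta^2)$. ∎

**Lemma 3.** *Suppose $\|r_\theta\|^2\le Cn$, and let $0<\epsilon<1/2$. With conditional probability at least $1-C/(M\epsilon^2)$ given $y$,*
$$|\hat s_j-s_j|\le2\epsilon\,j!\,n^{j/2}\quad\text{for all }j\ge1 .$$
*The same holds for $\hat d_j$.*

*Proof.* By (1), $\psi(t)=\log Ee^{tS}$ is holomorphic for $|t|\le1/(4\Lambda)$, and $|\psi(t)-s_1t|\le Cn|t|^2$ there. Put $Y(t)=M^{-1}\sum_ie^{tS_i-\psi(t)}-1$. On the circle $|t|=2/\sqrt n$,
$$E|Y(t)|^2\le M^{-1}\exp\{\psi(2\operatorname{Re}t)-2\operatorname{Re}\psi(t)\}\le C/M .$$
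Cauchy's formula then gives $E\sup_{|t|\le1/\sqrt n}|Y(t)|^2\le C/M$.

When $\sup|Y|\le\epsilon$, the function $\log(1+Y(t))=\sum_j(\hat s_j-s_j)t^j/j!$ is bounded by $2\epsilon$ on this disc. Cauchy's estimates give the claim. For $D$, take $r_\theta=0$. ∎

### A.2 Proof of Proposition 1 and of the first part of Theorem 3

Work on the event of Lemma 1, with a smaller $\gamma$ if necessary.

*Simulation error.* The polynomial $f_k$ is bounded by $C^k$ on the unit circle, so $|\beta_j|\le C^k$. In the stated range of $k$, we have $C^k\le n^{C'}$ for a constant $C'$ that does not depend on $\gamma$. Apply Lemma 3 with $\epsilon=n^{-k/2-C''}$ for a large $C''$, and take a union bound over the $n^{2p}$ centres. For $C_0$ large, every value of $\hat\ell$ is within $1/n$ of its value at the exact cumulants, except with probability $1/n$.

The log-likelihood changes by $O(1/n)$ within a cube, and so do $B$ and $\tilde B$ wherever Lemma 2 applies. Thus
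$$\hat\ell(\theta)=\ell(\theta)+\text{const}+w(\theta),\qquad|w(\theta)|\le C/n+|B(\theta)-B(\theta_0)|,$$
with $\tilde B$ in place of $B$ for the corrected algorithm.

*Estimation.* In step 2, Lemma 2 applies on all of $\Theta$ and gives $|w|\le C/n+Cn\eta|h|$. Since $\hat\ell(\tilde\theta)\ge\hat\ell(\theta_0)$, (6) gives
$$cn|\tilde\theta-\theta_0|^2\le C+Cn\eta|\tilde\theta-\theta_0| .$$
Hence $|\tilde\theta-\theta_0|\le C(\eta+n^{-1/2})\le k^{-3}/4$ when $k_0$ and $n_0$ are large.

It follows that $V$ contains $\{\theta\in\Theta:|h|\le k^{-3}/2\}$ and is contained in $\{\theta\in\Theta:|h|\le2k^{-3}\}$. On the latter convex set, the spectrum of $\Sigma_\theta$ is within $Ck^{-3}\le c_2k^{-2}$ of $[1,\kappa]$. So Lemma 2 applies there with $\eta=k^8\rho^k$, and the same argument gives $|\hat\theta-\theta_0|\le C(\eta+n^{-1/2})$.

For the corrected algorithm, Chebyshev's inequality gives $|\nabla\tilde B(\theta_0)|\le C\sqrt n\,\eta$ with probability as close to one as we wish. Then $|w|\le C/n+C\eta(\sqrt n|h|+n|h|^2)$ on $V$. For $k_0$ large, (6) gives $|\hat\theta-\theta_0|\le Cn^{-1/2}$.

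*Sampling.* In both cases $|w|\le\xi(1+n|h|^2)$ on $V$. Here $\xi=C(\sqrt n\,\eta+1/n)$ without the correction, and $\xi=C(\eta+1/n)$ with it. We may assume that $\xi$ is below a small constant, since otherwise the bound is trivial.

The density bound of Lemma 1 gives
$$\int|e^w\mathbf 1_V-1|\,d\Pi_y\le C\xi+\Pi_y(V^c)\le C\xi .$$
The left side bounds the total variation distance between $\Pi_y$ and the normalization of $e^w\mathbf 1_V\Pi_y$. Averaging over the simulations adds at most $1/n$. ∎

### A.3 Discrepancies with equal cumulants

Suppose that $\Sigma_\theta$ has eigenvalues $\mu_l$ with multiplicities $n_l$, and that $r_\theta$ has squared length $R_l$ in the corresponding eigenspaces. Then
$$\log Ee^{-tS}=-\sum_l\left\{\frac{n_l}2\log(1+2\mu_lt)+\frac{R_lt}{1+2\mu_lt}\right\}.\tag{7}$$
For real $n_l>0$ and $R_l\ge0$, this is still the transform of a probability law. It is the law of $\sum_l2\mu_l\Gamma_l+S'$, where $\Gamma_l\sim\text{Gamma}(n_l/2,1)$, $S'$ is compound Poisson, and all terms are independent.

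**Lemma 4.** *Let $k\ge2$, $n\ge16k$ and $\kappa+\frac12\ge\mu_0>\dots>\mu_k\ge\frac12$. For $i=0,1$, let $p_i$ be the density given by (7) with parameters $n_l^i\ge n/(8k)$ and $R^i_l\ge0$. Suppose that $\sum_ln^i_l\le n$, that $\sum_l|R_l^1-R_l^0|\le Cn$, and that*
$$\sum_l\{(n^1_l-n^0_l)f(\mu_l)+(R^1_l-R^0_l)f'(\mu_l)\}=0\quad\text{for all }f\in\mathcal P_k .\tag{8}$$
*Then $\|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le n^2(Ck/n)^k$.*

*Proof.* Taking $f=1$ shows that $\sum_l(n_l^1-n_l^0)=0$. So for any smooth $f$, the left side of (8) equals $\int f'd\omega$, where
$$\omega=\sum_l(R_l^1-R_l^0)\,\delta_{\mu_l}+\sum_l(n_l^1-n_l^0)\,\text{Leb}|_{[\mu_k,\mu_l]} .$$
This signed measure has total variation $O(n)$ and annihilates $\mathcal P_{k-1}$.

Interpolate $(n_l,R_l)$ linearly in $u\in[0,1]$. Let $p_u$ be the resulting density and $M_u$ its Laplace transform. Then $\partial_uM_u=M_u\,q$, where
$$q(t)=-\int\frac{t}{1+2\mu t}\,\omega(d\mu).$$

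As a function of $\mu$,
$$\frac1{1+2\mu t}\left\{1-\prod_{l=1}^k\frac{2t(\mu_l-\mu)}{1+2\mu_lt}\right\}$$
belongs to $\mathcal P_{k-1}$, because the expression in braces vanishes at $\mu=-1/(2t)$. Therefore
$$q(t)=-\prod_{l=1}^k\frac{2\mu_lt}{1+2\mu_lt}\cdot\int\frac t{1+2\mu t}\prod_{l=1}^k\Big(1-\frac\mu{\mu_l}\Big)\,\omega(d\mu).\tag{9}$$

We represent each factor in (9) by a weight on a different gamma variable. Write $b_l=n_l(u)/2\ge n/(16k)$. For $l\ge1$,
$$E\big[(1-\Gamma_l/b_l)e^{-2\mu_lt\Gamma_l}\big]=\frac{2\mu_lt}{1+2\mu_lt}\,Ee^{-2\mu_lt\Gamma_l},\qquad E(1-\Gamma_l/b_l)^2=1/b_l .$$

For the remaining factor, fix $\mu\in[\mu_k,\mu_0]$ and put $\sigma=\mu_0/\mu\ge1$. Let $J_\mu$ be the density of $\Gamma_0+\mathcal E/\sigma$ relative to that of $\Gamma_0$, where $\mathcal E$ is an independent standard exponential variable. Then
$$0\le J_\mu(v)=\int_0^v\sigma e^{-(\sigma-1)w}(1-w/v)^{b_0-1}dw\le\sigma v/b_0 .$$
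The variable $W_\mu=\{1-J_\mu(\Gamma_0)\}/(2\mu)$ thus has $EW_\mu^2\le C$, and
$$E\big[W_\mu e^{-2\mu_0t\Gamma_0}\big]=\frac t{1+2\mu t}\,Ee^{-2\mu_0t\Gamma_0}.$$

By independence and (9), $\partial_uM_u(t)=E[We^{-tS}]$ with
$$W=-\prod_{l=1}^k(1-\Gamma_l/b_l)\cdot\int W_\mu\prod_{l=1}^k(1-\mu/\mu_l)\,\omega(d\mu),\qquad EW^2\le n^2(Ck/n)^k .$$

The function $q$ is the Laplace transform of a finite signed measure, so $p_u$ is smooth in $u$. It is also positive on $(0,\infty)$. Uniqueness of Laplace transforms gives $\partial_up_u(s)=E(W\mid S=s)\,p_u(s)$. Hence $\|\partial_u\sqrt{p_u}\|_2^2\le EW^2/4$, and integration over $u$ completes the proof. ∎

We now fix the order used in the lower bounds. For $1\le a\le2\log n/G$, let
$$k=\lceil a+C_2\log(2a)\rceil,$$
where $C_2$ is a large constant. For $n\ge n_0$ we have $k\le3\log n/G$ and $k\le(C_2+2)a$. For $C_2$ large, this gives $k-4-k\log(Ck)/\log n\ge a$. Consequently,
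$$n^a\cdot n^2(Ck/n)^k\le n^{-2},\qquad\rho^k/k^2\ge ca^{-C}\rho^a .\tag{10}$$

Suppose that two oracles have squared Hellinger distance at most $H^2$ at every $\theta$. By induction over the rounds, the transcripts of any adaptive method have Hellinger affinity at least $(1-H^2/2)^N$. Their total variation distance is then at most $\sqrt N H$. By (10), we obtain the following fact.

**(F)** If Lemma 4 applies to two oracles at every $\theta$, then the two transcripts of any method with budget $n^a$ are within $1/n$ in total variation.

### A.4 Proof of Proposition 2

*Step 1: the simulators.* Define the Chebyshev nodes
$$x_l=\cos\frac{(2l+1)\pi}{2k+2},\qquad\lambda_l=\frac{\kappa+1}2+\frac{\kappa-1}2x_l,\qquad0\le l\le k .$$
Write $\vartheta=\theta_1-1/2$. Split $n-p+1$ of the coordinates into blocks of sizes $n_l$. In block $l$, the coordinates are independent with variance $\lambda_l+\vartheta$, and their mean does not depend on $\theta$. The other $p-1$ coordinates are independent with variance one and means $\sqrt n\,\theta_2,\dots,\sqrt n\,\theta_p$. Finally, add a fixed vector $m$ to the mean.

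Put $\delta=c_3\rho^k/k^2$, where $c_3$ is small. We use two models, both with $\theta_{0,j}=1/2$ for $j\ge2$.

- Model A has block sizes $n_l^A$, chosen below, and true value $\vartheta=0$.
- Model B has block sizes $n^B_l$ that are as equal as possible, and true value $\vartheta=\delta$.

Since $\kappa-\lambda_0\ge c/k^2$, both belong to $\mathcal G_n$.

Let $R_l$ be the squared length of $z$ in block $l$. These variables are independent, with
$$R_l^A\sim\lambda_l\,\chi^2_{n^A_l},\qquad R^B_l\sim(\lambda_l+\delta)\,\chi^2_{n_l^B}.$$

*Step 2: matching the expectations.* Let $L_l\in\mathcal P_k$ be the Lagrange basis at the nodes $\lambda_l$. In the variable $x=(2\lambda-\kappa-1)/(\kappa-1)$, discrete orthogonality gives
$$L_l=\frac1{k+1}\Big\{1+2\sum_{j=1}^kT_j(x_l)T_j(x)\Big\}.$$
Thus $|L_l|\le2$ on $[1,\kappa]$. Since $\lambda=0$ corresponds to $x=-(\rho+\rho^{-1})/2$, we also have $|L_l|\le2\rho^{-k}$ on $[0,\kappa]$.

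Put $F_l(\lambda)=\int_0^1L_l(u\lambda)\,du$. The $F_l$ form a basis of $\mathcal P_k$ and satisfy $F_l+\lambda F_l'=L_l$. In particular, $|F_l'|\le4\rho^{-k}$ on $[1,\kappa]$. Define
$$\nu_l=n^B_l+\delta\sum_jn_j^BF_l'(\lambda_j).$$
Then $|\nu_l-n_l^B|\le4c_3n/k^2$. Checking on the basis $F_l$ shows that, for all $f\in\mathcal P_k$,
$$\sum_l\nu_l\{f(\lambda_l)+\lambda_lf'(\lambda_l)\}=\sum_ln_l^B\{f(\lambda_l)+(\lambda_l+\delta)f'(\lambda_l)\}.\tag{11}$$

Taking $f=1$ gives $\sum_l\nu_l=\sum_ln_l^B$. Choose integers $n_l^A$ with the same sum and with $|n_l^A-\nu_l|\le1$. All block sizes are then at least $n/(8k)$.

*Step 3: matching the random terms.* Put
$$e_l=\sum_j(n_j^A-\nu_j)\int_1^{\lambda_j}L_l(\lambda)\,d\lambda,\qquad v_l=n_l^B(\lambda_l+\delta)-\nu_l\lambda_l+e_l .$$
Then $|e_l|\le Ck$. Expanding $f'$ in the Lagrange basis gives $\sum_le_lf'(\lambda_l)=\sum_l(n^A_l-\nu_l)f(\lambda_l)$ for $f\in\mathcal P_k$. Together with (11), this yields
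$$\sum_lv_lf'(\lambda_l)=\sum_l(n^A_l-n_l^B)f(\lambda_l)\quad\text{for all }f\in\mathcal P_k .\tag{12}$$

Compare $R^A_l+v_l$ with $R_l^B$. Their means differ by $O(k)$, and their standard deviations have order $\sqrt{n/k}$. Their variances have ratio $1+O(c_3/k+k/n)$.

A $\chi^2_d$ law is within $C/\sqrt d$ in total variation of the normal law with the same mean and variance. The distance between two normal laws is at most a constant times the sum of their standardized mean difference and relative variance difference. Summing over the blocks gives
$$\|\operatorname{Law}(R^A+v)-\operatorname{Law}(R^B)\|_{\rm TV}\le C(c_3+k^{5/2}n^{-1/2})\le1/20$$
for $c_3$ small and $n$ large. We may therefore couple the models so that $R^B=R^A+v$ with probability at least $19/20$. We use the same values of $z$ in the other $p-1$ coordinates.

On this event, (12) gives (8) with $\mu_l=\lambda_l$. Since $\mathcal P_k$ is invariant under translation, (8) also holds with $\mu_l=\lambda_l+\vartheta$ for every $\vartheta$. The other coordinates add an independent term with a common law to $S$, which cannot increase the Hellinger distance. Hence (F) applies.

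*Step 4: hiding $y$.* Draw $m\sim\mathcal N(0,\tau^2I)$. For fixed $n$, as $\tau\to\infty$, the law of $(y,z)$ approaches in total variation the law under which $y\sim\mathcal N(0,\tau^2I)$ is independent of $z$. Choose $\tau$ so that this distance is at most $1/100$ in both models.

The laws of the discrepancies depend on the data only through $z$, so we can give both models the same $y$. The two laws of $\hat\theta$ are then within $1/20+1/n+2/100\le1/10$. By (10), $\delta\ge ca^{-C}\rho^a$. ∎

### A.5 Proofs of Theorems 1 and 2

*Upper bounds.* Algorithm 1, with or without the correction, uses at most $n^{k+C_1}$ simulations, where $C_1=C_0+2p+1$. Take
$$k=\min\{\lfloor a-C_1\rfloor,\ \lfloor2\log n/G\rfloor\}.$$
If $k<k_0$, then $a$ is bounded and the claims are trivial after enlarging $C$. Otherwise $k^8\rho^k\le Ca^8\rho^a+C/n$, and Proposition 1 gives the upper bound of Theorem 1. The same choice of $k$ gives the upper bound on $t_n(a)$ in Theorem 3.

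If $a=\alpha\log n$ with $\alpha>1/(2G)$, then $\sqrt n\,k^8\rho^k\to0$. Since $\gamma$ is arbitrary, Theorem 2(i) follows.

*Lower bounds.* Let $a\le2\log n/G$. By Proposition 2, under one of the two mixtures,
$$P(|\hat\theta-\theta_0|\ge\delta/2)\ge9/20 .\tag{13}$$
Hence $r_n(a)\ge\delta/2$.

The bound $r_n(a)\ge cn^{-1/2}$ holds for every $a$, even if the simulator is known. Indeed, for a fixed simulator from Section A.4, two parameters at distance $c/\sqrt n$ give laws of $y$ within $1/4$ in total variation, by Pinsker's inequality. This bound also covers $a>2\log n/G$, where $\rho^a<n^{-2}$. Theorem 1 follows.

If $a=\alpha\log n$ with $\alpha<1/(2G)$, then $\sqrt n\,\delta\to\infty$. Lemma 1 shows that $E\,\Pi_y(|\theta-\theta_0|\ge\delta/2)\to0$ uniformly over $\mathcal G_n$. Together with (13), this proves Theorem 2(ii). ∎

### A.6 Proof of the lower bound in Theorem 3

We may assume $a\le2\log n/G$, since otherwise the bound is negative. Take $k$ as in Section A.3. Use the simulator of Section A.4 with nearly equal block sizes and true value $\vartheta=0$. Hide $y$ as in Step 4.

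Put $v_l=\epsilon\sqrt n\,T_k(x_l)$, with $\epsilon=ck^{-3/2}$. The normal approximation in Step 3 gives
$$\|\operatorname{Law}(R+v)-\operatorname{Law}(R)\|_{\rm TV}\le C(\epsilon k^{3/2}+k^{3/2}n^{-1/2})\le1/20 .$$
Couple two copies $R,R'$ of the block lengths so that $R'=R+v$ with probability at least $19/20$. Keep $y$ and the other $p-1$ coordinates of $z$ the same.

Discrete orthogonality gives $\sum_lv_lf'(\lambda_l+\vartheta)=0$ for all $f\in\mathcal P_k$ and all $\vartheta$. So Lemma 4 applies to $S$. The law of $D$ does not depend on the data at all. By (F), the two output laws $Q$ and $Q'$ are within $1/n$ on the coupling event.

We next show that the two exact posteriors $\Pi$ and $\Pi'$ are further apart. Their log-likelihoods differ by
$$w(\vartheta)=-\frac12\sum_l\frac{v_l}{\lambda_l+\vartheta}.$$
The identity $T_{k+1}'(x_l)T_k(x_l)=k+1$ and the partial fraction expansion of $1/T_{k+1}$ give
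$$w(\vartheta)=\pm\frac{\epsilon\sqrt n\,(k+1)}{(\kappa-1)\,T_{k+1}(\zeta)},\qquad\zeta=\frac{\kappa+1+2\vartheta}{\kappa-1}.$$
For $|\vartheta|\le1/k$, we have $0<T_{k+1}(\zeta)\le C\rho^{-k}$ and $T_{k+1}'(\zeta)/T_{k+1}(\zeta)\ge(k+1)/(\zeta+1)$. So $w$ is monotone on this interval, with $|w'|\ge c\epsilon\sqrt n\,\rho^k$.

By Lemma 1, with probability at least $19/20$, the law of $\vartheta$ under $\Pi$ has density at most $C\sqrt n$ and gives this interval mass at least $3/4$. Let $Z=\int e^wd\Pi$ and $\xi=c\epsilon\rho^k$, with $c$ small. The part of the interval where $|w-\log Z|\le\xi$ has mass at most $1/4$. Therefore
$$\|\Pi-\Pi'\|_{\rm TV}=\frac12\int|e^w/Z-1|\,d\Pi\ge\xi/8 .$$

With probability at least $9/10$, one of $\|Q-\Pi\|_{\rm TV}$ and $\|Q'-\Pi'\|_{\rm TV}$ is thus at least $\xi/16-1/n$. These two errors have the same distribution, so each reaches that level with probability at least $9/20$. Allowing $1/100$ for Step 4, some model in $\mathcal G_n$ has this error with probability greater than $1/4$. By (10), $\xi\ge ca^{-C}\rho^a$. ∎

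### A.7 Proof of Proposition 3

Consider the criterion
$$\mathcal C(\theta)=\|r_\theta\|^2+\frac1{4\Lambda}\big(\operatorname{tr}\Sigma_\theta^2-2r_\theta^\top\Sigma_\theta r_\theta\big).$$
With $\mu=m_\theta-m_{\theta_0}$,
$$E\,\mathcal C(\theta)-E\,\mathcal C(\theta_0)=\|\mu\|^2-\frac{\mu^\top\Sigma_\theta\mu}{2\Lambda}+\frac{\|\Sigma_\theta-\Sigma_{\theta_0}\|_F^2}{4\Lambda},$$
which lies between $cn|h|^2$ and $Cn|h|^2$. Facts (a) and (c) in the proof of Lemma 1 hold for $\mathcal C$, by (5). Hence (6) holds with $-\mathcal C$ in place of $\ell$.

Simulate $x_1,\dots,x_4$ independently at $\theta$. Put $S_i=\|x_i-y\|^2$ and $D_{ij}=\|x_i-x_j\|^2$, and define
$$U=\tfrac12(S_2-S_1+D_{13}-D_{23})=\langle x_1-x_2,\,y-x_3\rangle,$$
$$U'=\tfrac12(D_{24}-D_{14}+D_{13}-D_{23})=\langle x_1-x_2,\,x_4-x_3\rangle .$$
Given $y$, we have $EU^2=2(r_\theta^\top\Sigma_\theta r_\theta+\operatorname{tr}\Sigma_\theta^2)$ and $EU'^2=4\operatorname{tr}\Sigma_\theta^2$. Thus
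$$S_1-\tfrac12D_{12}+\frac1{4\Lambda}\Big(\tfrac34U'^2-U^2\Big)$$
is unbiased for $\mathcal C(\theta)$. Condition (5) with $A=I$ gives $E\|x-m_\theta\|^4\le Cn^2$. So this estimator has variance $O(n^4)$ when $\|z\|^2\le2\kappa n$.

Average $n^{2p+5}$ copies at each of the $n^{2p}$ centres used in Algorithm 1. By Chebyshev's inequality, all averages are within 1 of $\mathcal C$ with probability $1-O(1/n)$. By (6), the centre with the smallest average satisfies $n|\hat\theta-\theta_0|^2\le C$. ∎

## References

Alahmadi, A. A., Flegg, J. A., Cochrane, D. G., Drovandi, C. C. and Keith, J. M. (2020). A comparison of approximate versus exact techniques for Bayesian parameter inference in nonlinear ordinary differential equation models. *Royal Society Open Science* 7.

Barber, S., Voss, J. and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. *Electronic Journal of Statistics* 9.

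Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cao, X., Wang, S. and Zhou, Y. (2024). Using early rejection Markov chain Monte Carlo and Gaussian processes to accelerate ABC methods. arXiv:2404.08898.

Del Moral, P., Doucet, A. and Jasra, A. (2012). An adaptive sequential Monte Carlo method for approximate Bayesian computation. *Statistics and Computing* 22.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102.

Gutmann, M. U. and Corander, J. (2016). Bayesian optimization for likelihood-free inference of simulator-based statistical models. *Journal of Machine Learning Research* 17.

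Han, I., Malioutov, D. and Shin, J. (2015). Large-scale log-determinant computation through stochastic Chebyshev expansions. *International Conference on Machine Learning*.

Järvenpää, M., Gutmann, M. U., Vehtari, A. and Marttinen, P. (2018). Gaussian process modelling in approximate Bayesian computation to estimate horizontal gene transfer in bacteria. *Annals of Applied Statistics* 12.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Marjoram, P., Molitor, J., Plagnol, V. and Tavaré, S. (2003). Markov chain Monte Carlo without likelihoods. *Proceedings of the National Academy of Sciences* 100.

Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

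Pacchiardi, L., Khoo, S. and Dutta, R. (2024). Generalized Bayesian likelihood-free inference. *Electronic Journal of Statistics* 18.

Picchini, U. (2014). Inference for SDE models via approximate Bayesian computation. *Journal of Computational and Graphical Statistics* 23.

Prangle, D., Everitt, R. G. and Kypraios, T. (2018). A rare event approach to high-dimensional approximate Bayesian computation. *Statistics and Computing* 28.

Pritchard, J. K., Seielstad, M. T., Perez-Lezaun, A. and Feldman, M. W. (1999). Population growth of human Y chromosomes: a study of Y chromosome microsatellites. *Molecular Biology and Evolution* 16.

Schälte, Y. and Hasenauer, J. (2020). Efficient exact inference for dynamical systems with noisy measurements using sequential approximate Bayesian computation. *Bioinformatics* 36.
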